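# Minimax distribution-free tests for a multivariate location shift with an arbitrary density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several multivariate two-sample tests have an exact level for all distributions, but sharp results on their power against location shifts usually need normality, ellipticity or moment conditions. In this article, we assume only that the two populations have the same unknown density on $R^d$ up to a shift. The shift is measured by the Kolmogorov-Smirnov distance along the best linear projection. We determine the minimax detection rate, up to constant factors, for all sample sizes $n_1\ge n_2$ with $n_1\ge d$ and $n_2\ge\sqrt d$. For equal sample sizes $n$, it is the normal theory rate $d^{1/4}/\sqrt n$ when $n$ is at least of the order $d^{3/2}\log^2 d$. It is $d/n$ when $d\le n\le d^{3/2-\eta}$ for a fixed $\eta>0$, and a logarithmic correction appears in between. The rate is attained by an affine invariant test of exact level, which uses a search of size exponential in $d$. For $n\ge d$, we also show that every test that learns one linear projection from a part of the data, and applies a univariate test to the rest, can miss shifts of the order $d^{1/3}/\sqrt{n\log d}$. The minimax rate is obtained for symmetric matched pair differences as well.

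**Keywords :** Affine invariance, Kolmogorov-Smirnov distance, Minimax rate, Optimal design, Permutation test, Projection pursuit, Sample splitting.

## 1 Introduction : the two-sample location problem with an unknown density

Let $\mathbf x_1,\ldots,\mathbf x_{n_1}$ and $\mathbf y_1,\ldots,\mathbf y_{n_2}$ be independent random samples from distributions $F$ and $G$ on $R^d$, labelled so that $n_1\ge n_2$. We test $H_0:F=G$ against the location alternative $G=F_\mu$, where $F_\mu$ is the distribution of $\mathbf x+\mu$ for $\mathbf x\sim F$. Nothing is assumed about $F$ except that it has a density. The difference between the populations is measured by
$$\Delta(F,G)=\sup_{\beta\in R^d}\ \sup_{t\in R}\ \big|P(\beta'\mathbf x\le t)-P(\beta'\mathbf y\le t)\big|,$$
the Kolmogorov-Smirnov (KS) distance along the best projection. The best linear classifier has average misclassification probability $(1-\Delta)/2$. Ghosh and Biswas [11] used this connection to construct exact distribution-free tests. They estimate a direction by a linear classifier on one part of the data, and apply a univariate rank test to the projections of the other part. For elliptic location models of fixed dimension, they studied the convergence of the power to that of the best projection. This raises two questions. How large must $\Delta$ be for detection when $F$ is arbitrary and $d$ is large? Is one estimated projection enough?

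For the standard normal distribution, the detection rate is
$$r=d^{1/4}/\sqrt{n_2}$$
(see e.g., Baraud, 2002; Ingster and Suslina, 2003). High dimensional tests based on means were analyzed under moment and factor conditions by Bai and Saranadasa (1996) and Chen and Qin (2010), and for normal or bounded data by Blanchard and Fermanian (2021). Tests based on spatial signs and ranks allow heavy tails, but their power analysis uses elliptic or other structured models (see e.g., Wang, Peng and Li, 2015; Chakraborty and Chaudhuri, 2017).

Without such conditions, one can use the KS statistic over all half-spaces (Beran and Millar, 1986; Præstgaard, 1995). Standard bounds for Vapnik-Chervonenkis classes show that it detects $\Delta$ of the order $\sqrt{d/n_2}$. Kim, Balakrishnan and Wasserman (2020) obtained a minimax test for a distance averaged over all projections, but for a normal shift their separation condition again amounts to $\sqrt{d/n_2}$. We know of no earlier guarantee better than this that holds for every $F$.

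In this article, we find the exact order of the detection rate. For $n_1\ge d$ and $n_2\ge\sqrt d$, define
$$\varepsilon_*=r\Big\{1+\frac{\nu}{\log(2+\nu)}\Big\},\qquad\text{where}\quad \nu=\frac{d\log(e/r)}{n_1r}.\tag{1}$$
We construct a test of exact level that detects every shift of every density with $\Delta\ge C\varepsilon_*$ (Corollary 3.2). No test can do so for $\Delta\ge c\,\varepsilon_*$ (Theorem 4.1). The constants depend only on the error probabilities. For $n_1=n_2=n$ and large $d$, the rate is as follows.

| Sample size | Order of $\varepsilon_*$ |
|---|---|
| $d\le n\le d^{3/2-\eta}$, with $\eta>0$ fixed | $d/n$ |
| $n\asymp d^{3/2}$ | $d^{-1/2}\log d/\log\log d$ |
| $n\ge d^{3/2}\log^2d$ | $d^{1/4}/\sqrt n$ |

So, to detect a distance $\Delta$, the smaller sample needs only about $\sqrt d/\Delta^2$ observations, as in the normal case, and this may be far fewer than $d$. The price of not knowing $F$ is that the larger sample needs about $d/\Delta$ observations, up to a logarithmic factor. The second question has a negative answer. For $n\ge d$, tests based on one estimated projection can miss $\Delta$ of the order $d^{1/3}/\sqrt{n\log d}$, whatever classifier is used (Theorem 6.1).

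Our test combines bounded monotone functions of many projections. Their weights are chosen by optimal design, so that one quadratic statistic responds to all candidate projections together. We borrow the optimality condition of Kiefer and Wolfowitz (1960), the shortest-slab idea behind least median of squares (Rousseeuw, 1984), the sample compression argument (Floyd and Warmuth, 1995), and the use of moments to bound permutation critical values (see e.g., Kim, Balakrishnan and Wasserman, 2022). The lower bound uses distributions that are non-normal along one hidden direction, as in Diakonikolas, Kane and Stewart (2017).

Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. The symbols $c_0$ and $C_0$ denote positive absolute constants, which may change from line to line.

## 2 Construction of a distribution-free test from many projections

Put $M=\lfloor n_1/3\rfloor$, $N=\lfloor n_2/3\rfloor$ and $\rho=d^{1/4}/\sqrt N$. Take three disjoint parts of the $\mathbf x$-sample, of sizes $M$, $M$ and $N$. The first supplies candidate projections, the second determines their weights, and the third is compared with $N$ of the $\mathbf y$'s. The construction involves a constant $B\ge10$, which will be fixed in Theorem 3.1. If $M<2d$, or $N<2$, or no candidate is retained below, we use the constant test function $\alpha$.

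### 2.1 Selection of candidate projections

For an affine function $\ell$ on $R^d$, let $u_\ell$ be its gradient, and call $S_\ell=\{x:|\ell(x)|\le1\}$ its slab. A shift $\mu$ is visible along $u_\ell$ if the slab has substantial probability and $|u_\ell'\mu|$ is not small.

For every affinely independent set of $d+1$ observations of the first part, and every assignment of the values $\pm1$ to them, consider the affine function $\ell$ taking those values. We call these functions the candidates. Let $k_\ell$ be the number of the other observations of the first part that lie in $S_\ell$. Define $q(0)=0$,
$$q(k)=\frac{k}{e^2M}\Big(\frac{2eM}{d+1}\Big)^{-(d+1)/k}\ \ (k>0),\qquad q_\ell=q(k_\ell),\qquad v_\ell=q_\ell u_\ell .$$
The function $q$ is increasing, and $q_\ell$ is a simultaneous lower confidence bound for $F(S_\ell)$ (see Lemma 1 in the Appendix). We retain the non-constant candidates with $q_\ell\ge B^2\rho$. From now on, sums and maxima over $\ell$ refer to the retained candidates.

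### 2.2 Adaptive determination of the weights

Let $\psi(z)=1/(1+e^{-z})$. We shall rescale $\psi(\ell(\mathbf x))$ so that a small shift changes its mean by about $v_\ell'\mu$. These functions can be strongly correlated, which inflates the variance of a quadratic statistic. So we work in stages. Each stage discards its noisiest directions, and the next stage makes up for the loss.

Let $J$ be the largest integer with $16^J\le d$. For $j=0,\ldots,J$, put
$$W_j=d\,8^{-j},\qquad d_j=\lfloor d\,16^{-j-1}\rfloor,\qquad M_j=\lfloor M2^{-j-1}\rfloor\ge M2^{-j-2}.$$
Note that $d_J=0$ and $\sum_jW_j\le2d$. Take disjoint blocks of sizes $M_0,\ldots,M_J$ from the second part. Determinants and inverses below are taken on the span of the $v_\ell$'s. Starting from $Q_0=0$, stage $j$ has three steps.

1. Choose weights $c_{j\ell}\ge0$ with $\sum_\ell c_{j\ell}=W_j$ to maximize $\det(Q_j+D_j)$, where $D_j=\sum_\ell c_{j\ell}v_\ell v_\ell'$. Let $A_j$ be the matrix with rows $\sqrt{c_{j\ell}}\,v_\ell'$, so that $D_j=A_j'A_j$.

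2. Let $\hat p_{j\ell}$ be the larger of $q_\ell/6$ and the average of $\psi'(\ell(\mathbf x_i))$ over block $j$. Define
$$f_{j\ell}(x)=q_\ell\,\psi(\ell(x))/\hat p_{j\ell}\in[0,6],\qquad g_j(x)=\big(\sqrt{c_{j\ell}}\,f_{j\ell}(x)\big)_\ell .$$

3. Let $\hat\Sigma_j$ be the average of $g_j(\mathbf x_i)g_j(\mathbf x_i)'$ over block $j$. Let $P_j$ be the orthogonal projection that removes its $d_j$ leading eigenvectors (all of them, if there are fewer). Put $Q_{j+1}=Q_j+A_j'P_jA_j$.

Ties are broken by fixed measurable rules that depend only on the set of optimal weight vectors in step 1 and on $\hat\Sigma_j$ in step 3. The next result shows that no shift is lost in this process.

PROPOSITION 2.1. *For every $\mu\in R^d$, we have $\max_\ell(v_\ell'\mu)^2\le2\sum_{j=0}^J\|P_jA_j\mu\|^2$.*

PROOF. Let $\kappa_j=\max_\ell v_\ell'(Q_j+D_j)^{-1}v_\ell$. At the optimum, the derivative of the log determinant towards any vertex of the simplex of weights is non-positive. This gives
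$$W_j\kappa_j\le \mathrm{tr}\{D_j(Q_j+D_j)^{-1}\}.$$
In particular, $\kappa_0\le1$.

For $j<J$, write $Q=Q_{j+1}$, $D=D_{j+1}$ and $R=A_j'(I-P_j)A_j$. Then $Q+R=Q_j+D_j$, and $R$ is non-negative definite with rank at most $d_j$. So the matrix
$$D^{1/2}\{(Q+D)^{-1}-(Q+R+D)^{-1}\}D^{1/2}$$
has rank at most $d_j$, and its eigenvalues lie in $[0,1]$. Hence
$$W_{j+1}\kappa_{j+1}\le d_j+\mathrm{tr}\{D(Q+R)^{-1}\}\le d_j+W_{j+1}\kappa_j .$$
Since $d_j/W_{j+1}\le2^{-j-1}$, we get $\kappa_J\le2$. Finally, $P_J=I$, so that $Q_J+D_J=\sum_jA_j'P_jA_j$. The Cauchy-Schwarz inequality completes the proof. ∎

### 2.3 The test statistic

Let $g$ be the vector obtained by stacking $g_0,\ldots,g_J$, and let $h$ be the one obtained by stacking $P_0g_0,\ldots,P_Jg_J$. For an array $z=(z_{j\ell})$ and $k=2,4$, write
$$|z|_k=\Big(\sum_{j,\ell}c_{j\ell}|z_{j\ell}|^k\Big)^{1/k}.$$
Pair the third part with $N$ of the $\mathbf y$'s, and denote the pairs by $(\mathbf x_i,\mathbf y_i)$, $i\le N$. Put $w_i=h(\mathbf y_i)-h(\mathbf x_i)$ and $\bar z_{j\ell}=N^{-1}\sum_i\{f_{j\ell}(\mathbf y_i)-f_{j\ell}(\mathbf x_i)\}$. With the convention $0/0=0$, define
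$$T_2=\frac{\sum_{i\ne k}w_i'w_k}{\{2\sum_{i\ne k}(w_i'w_k)^2\}^{1/2}},\qquad T_4=\frac{|\bar z|_4^4}{\rho^4},\qquad T=\max\{T_2,T_4\}.$$
The statistic $T_2$ is meant for shifts to which the $f_{j\ell}$'s respond almost linearly, and $T_4$ is meant for the remaining shifts.

Let $\phi$ be the level $\alpha$ permutation test that rejects for large values of $T$ among the $2^N$ interchanges within pairs, with the usual randomization at the critical value.

THEOREM 2.2. *The test $\phi$ is affine invariant, and $E(\phi)=\alpha$ whenever $F=G$. Further, $\phi=1$ whenever $T\ge t_\alpha=2\cdot6^5/\alpha$.*

PROOF. A nonsingular affine transformation of the data leaves the values of the candidates at the observations unchanged. It applies a common linear map to the $v_\ell$'s, which only multiplies the determinants by a constant. So the weights and $T$ are unchanged. If $F=G$, then given the first two parts, the joint distribution of the pairs is invariant under the interchanges. Hence the size is exactly $\alpha$.

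A random interchange multiplies the differences within pairs by independent fair signs. Under these signs, $E(T_2^2)\le1$ and $E(T_4)\le3\cdot6^4\cdot2d/(N^2\rho^4)=6^5$. So the proportion of interchanges with $T\ge t_\alpha$ is at most $t_\alpha^{-2}+6^5/t_\alpha<\alpha$. ∎

## 3 Power properties of the proposed test

The following theorem shows that one favourable slab is enough. The test need not know its direction, position, width or probability.

THEOREM 3.1. *Let $\alpha,\gamma\in(0,1)$. There are constants $B$ and $C$, depending only on $\alpha$ and $\gamma$, with the following property. Suppose that $F$ has a density, $G=F_\mu$, and some affine function $\ell^*$, with $m=F(S_{\ell^*})$, satisfies*
$$m\ge\frac{Cd}{n_1}\qquad\text{and}\qquad m^{1+32d/(n_1m)}\,\min\{1,|u_{\ell^*}'\mu|\}\ge Cr.\tag{2}$$
*Then $\phi$ has power at least $1-\gamma$.*

PROOF. Condition (2) gives $n_1\ge Cd$ and $r\le1/C$. So, for large $C$, we have $M\ge n_1/4\ge2d$, $N\ge n_2/4\ge2$ and $\rho\le2r\le1$. We first show that $\tau=\max_\ell|v_\ell'\mu|$ is large.

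Put $y=Mm/\{4(d+1)\}$, so that $y\ge n_1m/(32d)\ge1$. With probability at least $1-e^{-Mm/8}\ge1-e^{-C/32}$, the slab $S_{\ell^*}$ contains at least $Mm/2$ observations of the first part. These are almost surely in general position. So the affine functions with absolute value at most $1$ at all of them form a compact polytope, which contains $\ell^*$.

On this polytope, $|u_\ell'\mu|$ is maximized at a vertex $\ell$. A vertex has $d+1$ linearly independent active constraints, and so it is a candidate. It has $k_\ell\ge Mm/2-(d+1)\ge Mm/4$. Since $(8ey)^{1/y}\le8e$ for $y\ge1$,
$$q_\ell\ge\frac m{4e^2}\Big(\frac{8ey}m\Big)^{-1/y}\ge\frac{m^{1+32d/(n_1m)}}{32e^3}.$$
By (2), $q_\ell\min\{1,|u_\ell'\mu|\}\ge C\rho/1300$. If $C\ge1300B^2$, this candidate is retained, and
$$\tau\ge C\rho/1300.\tag{3}$$

Next, taking expectations over a new observation $\mathbf x\sim F$ only, define
$$p_\ell=E\psi'(\ell(\mathbf x)),\qquad\theta_{j\ell}=\hat p_{j\ell}/p_\ell,\qquad\Gamma_F=E\{h(\mathbf x)h(\mathbf x)'\},$$
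$$s_{j\ell}=E\{f_{j\ell}(\mathbf x+\mu)-f_{j\ell}(\mathbf x)\},\qquad t_{j\ell}=v_\ell'\mu .$$
By Lemmas 1 and 2 and Markov's inequality, outside an event of probability at most $C_0/B$,
$$|\theta-1|_4^4\le1/32\qquad\text{and}\qquad\|\Gamma_F\|\le B\sqrt d.\tag{4}$$
We condition on the first two parts, assume (3) and (4), and consider two cases.

*Case 1 : $|s|_4>B\rho$.* Each $\bar z_{j\ell}$ is an average of $N$ bounded i.i.d. variables with mean $s_{j\ell}$. Therefore $E|\bar z-s|_4^4\le C_0d/N^2=C_0\rho^4$. So, with probability at least $1-C_0/B^4$, we have $|\bar z|_4\ge B\rho/2$, that is, $T_4\ge(B/2)^4$.

*Case 2 : $|s|_4\le B\rho$.* Let $\delta=E(w_1)$ and $\Gamma=E(w_1w_1')$. Proposition 2.1 and Lemma 3 give
$$\|\delta\|\ge\frac\tau{\sqrt2}-|s-t|_2\ge\frac\tau{\sqrt2}-\frac\tau4-(16+B)\rho\ge\frac\tau4,$$
where the last step holds by (3) if $C$ is large in terms of $B$.

Write $\mathbf y_1=\tilde{\mathbf x}+\mu$ with $\tilde{\mathbf x}\sim F$. Then $w_1=h(\tilde{\mathbf x})-h(\mathbf x_1)+\{h(\tilde{\mathbf x}+\mu)-h(\tilde{\mathbf x})\}$. By (4) and Lemma 3,
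$$\|\Gamma\|\le6\|\Gamma_F\|+3E\|g(\mathbf x+\mu)-g(\mathbf x)\|^2\le C_0B\sqrt d.$$
Hence $\lambda=N\|\delta\|^2/\|\Gamma\|$ is at least $c_0C^2/B$.

The numerator of $T_2$ has mean $N(N-1)\|\delta\|^2$ and variance at most $2N^2\|\Gamma\|^2+4N^3\|\delta\|^2\|\Gamma\|$. The square of the denominator has mean at most $2N^2\|\Gamma\|^2$. So, with probability at least $1-32/\lambda^2-66/\lambda$, the numerator is at least $N^2\|\delta\|^2/4$ and the denominator is at most $\sqrt\lambda\,N\|\Gamma\|$. In that case $T_2\ge\sqrt\lambda/4$.

Now choose $B$ large, and then $C$ large. In both cases $T\ge t_\alpha$, outside events of total probability at most $\gamma$. The result follows from Theorem 2.2. ∎

To express this in terms of $\Delta$, we note that for $n_1\ge d$ and $n_2\ge\sqrt d$,
$$\frac d{2n_1}\le\frac{r\nu}{\log(2+\nu)}\le2.\tag{5}$$
Indeed, with $L=\log(e/r)$, we have $\nu\le L/r$ and $L/2\le\log(2+L/r)\le2L$, and $\nu/\log(2+\nu)$ is increasing in $\nu$.

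COROLLARY 3.2. *There is a constant $K=K(\alpha,\gamma)$ such that, for $n_1\ge d$ and $n_2\ge\sqrt d$, the test $\phi$ has power at least $1-\gamma$ whenever $F$ has a density and $\Delta(F,F_\mu)\ge K\varepsilon_*$.*

PROOF. For $\beta'\mu>0$, the difference $P(\beta'\mathbf x\le t)-P(\beta'\mathbf y\le t)$ equals $P(t-\beta'\mu<\beta'\mathbf x\le t)$. So there is a slab with $|u_{\ell^*}'\mu|=2$ and $m\ge K\varepsilon_*/2$. By (5), $m\ge Kd/(4n_1)$. If $K\ge128$, then $m\ge r$ and
$$\frac{32d}{n_1m}\log\frac1m\le\frac{32r\nu}m\le\frac12\log(2+\nu).$$
Hence $m^{1+32d/(n_1m)}\ge m(2+\nu)^{-1/2}\ge c_0Kr$, and (2) holds for large $K$. ∎

The second term in (1) is due to slabs of small probability. It disappears if the shift is measured against the bulk of the distribution. Let $\mathrm{sh}_F(\beta)$ be the length of the shortest interval that contains $\beta'\mathbf x$ with probability $1/2$. In the spirit of projection outlyingness (see e.g., Donoho and Gasko, 1992), define
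$$O(F,\mu)=\sup_{\beta\ne0}\ |\beta'\mu|/\mathrm{sh}_F(\beta).$$

COROLLARY 3.3. *There is a constant $K=K(\alpha,\gamma)$ such that $\phi$ has power at least $1-\gamma$ whenever $F$ has a density, $n_1\ge Kd$, $n_2\ge K\sqrt d$ and $O(F,\mu)\ge Kr$. If $F$ has a finite dispersion matrix $\Sigma$, the last condition holds when $(\mu'\Sigma^{-1}\mu)^{1/2}\ge\sqrt8\,Kr$.*

PROOF. Use Theorem 3.1 with $m=1/2$. For the second assertion, Chebyshev's inequality gives $\mathrm{sh}_F(\beta)\le(8\beta'\Sigma\beta)^{1/2}$. ∎

So, for these sample sizes, every density admits the rate that is optimal for a normal distribution with known dispersion.

## 4 Optimality of the rate

We now show that both terms in (1), including the logarithms, are necessary.

THEOREM 4.1. *For every $\gamma\in(0,1)$, there is $c=c(\gamma)>0$ with the following property. Let $n_1\ge n_2$, $n_1\ge d$ and $n_2\ge\sqrt d$. Consider any test whose rejection probability is at most $\alpha$ when $F=G=N(0,I)$. Then there are a mixture $F$ of two centred nonsingular normal distributions and a shift $\mu$ such that $\Delta(F,F_\mu)\ge c\,\varepsilon_*$ and the power is at most $\alpha+\gamma$.*

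PROOF. Let $c_1\le1/4$ be a small constant, and first suppose that $d\ge2$. Put
$$\sigma=c_1r,\qquad\pi=\frac{c_1\sigma\nu}{\log(2+\nu)},\qquad p=\frac{\gamma\pi}4,\qquad a=1-\sigma^2.$$
By (5), $\pi\le1/2$. For a unit vector $w$, take
$$F=(1-p)N(0,I)+pN(0,I-aww'),\qquad\mu=\sigma w.$$
Then
$$\Delta(F,F_\mu)\ge P(|w'\mathbf x|\le\sigma/2)\ge(\sigma+p)/6\ge c\,\varepsilon_*.$$
Let $w$ be uniform on the unit sphere. It is enough to show that the resulting distribution of the data is within total variation distance $\gamma$ of the null distribution.

Let $k_i$ be the number of observations of sample $i$ that come from the second component. By Markov's inequality, $k_1\le n_1\pi$ and $k_2\le n_2\pi$ with probability at least $1-\gamma/2$. Fix such values. The index sets $I_1,I_2$ of these observations are then independent uniform subsets of sizes $k_1,k_2$. Let $\mathcal L$ be the likelihood ratio of this conditional mixture to the null distribution.

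Take an independent copy $(\tilde w,\tilde I_1,\tilde I_2)$, and put $U=w'\tilde w$ and $\kappa=(1-a^2U^2)^{-1/2}$. Applying Lemma 4(a) to each observation, we get
$$E_0(\mathcal L^2)\le E\big\{e^{n_2\sigma^2U}\kappa^{|I_1\cap\tilde I_1|+|I_2\cap\tilde I_2|}\big\}\le E\big[e^{n_2\sigma^2U}\{1+\pi(\kappa-1)\}^{2n_1\pi}\big].$$
The second step holds because the moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4).

Note that $1\le\kappa\le\min\{1/\sigma,(1-U^2)^{-1/2}\}$. The function $z\mapsto\log(1-\pi+\pi e^z)$ is convex and vanishes at $0$. Bounding it by its chord on $[0,\log(1/\sigma)]$ gives
$$\{1+\pi(\kappa-1)\}^{2n_1\pi}\le(1-U^2)^{-b},\qquad b=\frac{n_1\pi\log(1+\pi/\sigma)}{\log(1/\sigma)}.$$
Since $\pi/\sigma\le\nu$ and $\log(1/\sigma)\ge\log(e/r)$, we have
$$b\le\frac{c_1^2n_1r\nu}{\log(e/r)}=c_1^2d\le2c_1^2(d-1).$$
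The Cauchy-Schwarz inequality and Lemma 4(b) now yield
$$E_0(\mathcal L^2)\le e^{n_2^2\sigma^4/d}\,2^{4b/(d-1)}\le e^{c_1^4}\,2^{8c_1^2}.$$
For small $c_1$, this is at most $1+\gamma^2$. The conditional total variation distance is then at most $\gamma/2$, as required.

If $d=1$, then $\nu\le1$ and $\varepsilon_*\le2r$. The same argument applies with $p=\pi=0$. ∎

A test is free to ignore observations. So, by (1) and (5), if $n_1<d$ or $n_2<\sqrt d$, even shifts with $\Delta$ bounded away from zero cannot be detected uniformly. In particular, the consistency results of [11] for dimensions exceeding the sample sizes must depend on some restriction on $F$.

## 5 Tests for matched pair data

For matched pairs, one observes differences $\xi_1,\ldots,\xi_{2n}$, whose density is assumed to be symmetric about $\mu$, and tests $H_0:\mu=0$. The best projected sign test has the effect size
$$\Delta_S=\sup_{\beta\ne0}|2P(\beta'\xi>0)-1|.$$
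Following [11], we compare $\xi$ with $-\xi$.

COROLLARY 5.1. *Let $n\ge d$, and let $\varepsilon_*$ be given by (1) with $n_1=n_2=n$. There is a test of exact size $\alpha$ that has power at least $1-\gamma$ for all symmetric densities with $\Delta_S\ge K(\alpha,\gamma)\,\varepsilon_*$. Every level $\alpha$ test has power at most $\alpha+\gamma$ for some symmetric density with $\Delta_S\ge c(\gamma)\,\varepsilon_*$.*

PROOF. Apply $\phi$ to $\mathbf x_i=-\xi_i$ and $\mathbf y_i=\xi_{n+i}$, $i\le n$. These are independent samples that differ by the shift $2\mu$, and $\Delta\ge\Delta_S$. So Theorem 2.2 and Corollary 3.2 give the first assertion.

For the second, use the proof of Theorem 4.1 with $n_1=n_2=2n$, and regard the $\xi_i$'s as the $\mathbf y$-sample. The alternatives used there are symmetric, and they have $\Delta_S\ge P(|w'\mathbf x|\le\sigma)$. Doubling $n$ changes $\varepsilon_*$ only by a bounded factor. ∎

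## 6 Tests based on a single linear projection and related issues

Since $\Delta$ is defined by one projection, one may hope to attain $\varepsilon_*$ with one estimated projection. We call a procedure a *single projection test* if it has the following form. Each sample is split into two subsamples, independently of the data. A direction $\hat\beta\neq0$ is computed in any manner from the first subsamples. The projections of the second subsamples along $\hat\beta$ are then subjected to a test whose conditional size, given the first subsamples, is at most $\alpha$ whenever $F=G$ has a density. Averages of such test functions over splits are also allowed. This class contains the linear projection tests of [11], for every classifier and every univariate rank statistic.

All these tests can be defeated by rare outliers in individual coordinates, a form of contamination studied by Alqallaf et al. (2009).

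THEOREM 6.1. *Let $n_1=n_2=n\ge d\ge3$. There are a density $F$ with independent coordinates and a set $\mathcal M$ of shifts such that*

*(a) $\Delta(F,F_\mu)\ge c_0d^{1/3}/\sqrt{n\log d}$ for all $\mu\in\mathcal M$;*

*(b) every single projection test has power at most $\alpha+C_0/\sqrt{\log d}$ at some $\mu\in\mathcal M$;*

*(c) $\phi$ has power at least $1-\gamma$ at all $\mu\in\mathcal M$, if $d$ and $n/d$ exceed a constant depending on $\alpha$ and $\gamma$.*

PROOF. Put $s=d^{2/3}$ and $\lambda=(\log d)^{-1/2}$. Let the coordinates of $\mathbf x$ be $\zeta_i+d^2b_i\tilde\zeta_i$. Here $\zeta_i$ and $\tilde\zeta_i$ are standard normal, $b_i$ is Bernoulli with mean $1/s$, and all are independent. Let $\mathcal M$ consist of the vectors with entries in $\{0,\pm\lambda/\sqrt n\}$ that have between $s/2$ and $2s$ non-zero entries.

For $\mu\in\mathcal M$, we have $d^{1/3}/\sqrt{2n\log d}\le\|\mu\|\le\sqrt2$. With probability at least $(1-1/s)^{2s}\ge1/16$, all the $b_i$'s on the support of $\mu$ vanish. Given this event, $\mu'\mathbf x/\|\mu\|$ is standard normal. This proves (a). It also shows that $\ell^*(x)=\mu'x/\|\mu\|$ has $m\ge1/24$. Since $\|\mu\|/r\ge d^{1/12}/\sqrt{2\log d}$, Theorem 3.1 gives (c).

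For (b), let the entries of $\sqrt n\,\mu$ be independent, equal to $\pm\lambda$ with probability $s/(2d)$ each, and zero otherwise. Then $P(\mu\notin\mathcal M)\le4/s$. So it is enough to bound the average power under this prior for one fixed split.

We give the statistician extra information, namely the contaminating terms in the first $\mathbf y$-subsample, and further independent observations to bring that subsample to size $n$. The posterior distribution of $\mu$ then depends only on a vector $Z\sim N(\sqrt n\,\mu,I)$, and it has independent coordinates. With probability at least $1-2/d$, we have $\lambda|Z_i|\le3$ for all $i$. On this event,
$$|E(\sqrt n\,\mu_i\mid Z)|\le\frac{\lambda(s/d)\sinh(\lambda|Z_i|)}{1-s/d}\le\frac{C_0\lambda s}d,\qquad \mathrm{Var}(\sqrt n\,\mu_i\mid Z)\le\lambda^2.\tag{6}$$

Normalize $\hat\beta$ to have unit length, and let $H=\{i:|\hat\beta_i|>1/d\}$. Given the $b_i$'s, the projection of a new $\mathbf y$ is normal with mean $\hat\beta'\mu$ and variance at least $1$. This variance is at least $d^2$ unless the $b_i$'s vanish on $H$, which has probability at most $e^{-|H|/s}$.

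Let $\mathcal K$ be the Kullback-Leibler divergence of the projected second subsamples from their null distribution, given $\mu$ and $\hat\beta$. By convexity of the divergence,
$$\mathcal K\le\frac n2(\hat\beta'\mu)^2\big(e^{-|H|/s}+d^{-2}\big)\le e^{-|H|/s}\,n\Big(\sum_{i\in H}\hat\beta_i\mu_i\Big)^2+2\lambda^2.$$
Here we have used $|\sum_{i\notin H}\hat\beta_i\mu_i|\le\lambda/\sqrt n$ and $n\|\mu\|^2\le d\lambda^2$. By (6), the posterior mean of the right side is at most
$$\lambda^2\big\{3+C_0|H|e^{-|H|/s}(s/d)^2\big\}\le\lambda^2(3+C_0s^3/d^2)\le C_0\lambda^2.$$
By Pinsker's inequality, the conditional power is at most $\alpha+\sqrt{\mathcal K/2}$. Jensen's inequality now bounds the average power by $\alpha+C_0\lambda+2/d$. ∎

So, for large $d$ and $n\ge d^{3/2}\log^2d$, single projection tests miss the minimax rate by a power of $d$. We do not know whether $1/3$ is the exact exponent for this class.

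The improvement from $\sqrt{d/n_2}$ to $r$ depends on the location structure. For $2\le d\le n_2$, take $F=N(0,I)$ and $G=N(0,I-aww')$, where $w$ is uniform on the sphere and $a=c\sqrt{d/n_2}$ with $c$ small. Then $\Delta\ge c_0a$. However, by Lemma 4, the second moment of the likelihood ratio is
$$E(1-a^2U^2)^{-n_2/2}\le E(1-U^2)^{-n_2a^2/2}\le2^{4c^2}.$$
So $\sqrt{d/n_2}$ cannot be improved for general alternatives. This is the familiar difficulty of detecting a weak spike in a dispersion matrix (see e.g., Onatski, Moreira and Hallin, 2013).

Finally, our results concern rates, and we have not tried to make the constants small. The number of candidates in Section 2.1 is exponential in $d$. We do not know which rates are attainable in polynomial time.

## Appendix

Lemmas 1-3 use the notation of Section 2 and of the proof of Theorem 3.1, with $M\ge2d$, $N\ge2$ and $\rho\le1$.

LEMMA 1. *With probability at least $1-2e^{-B^2}$, every retained candidate satisfies $F(S_\ell)\ge q_\ell$, and hence $p_\ell\ge q_\ell/6$.*

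PROOF. There are at most $2^{d+1}\binom M{d+1}\le\{2eM/(d+1)\}^{d+1}$ candidates. Fix one, and condition on the $d+1$ observations that define it. If $F(S_\ell)<q(k)$, then
$$P(k_\ell=k)\le\binom Mkq(k)^k\le\Big\{\frac{eMq(k)}k\Big\}^k=e^{-k}\Big(\frac{2eM}{d+1}\Big)^{-(d+1)}.$$
A retained candidate has $k_\ell\ge Mq_\ell\ge B^2M\rho\ge B^2$. Summing over the candidates and over $k\ge B^2$ gives the first assertion. The second holds because $\psi'\ge1/6$ on $[-1,1]$. ∎

LEMMA 2. *Given the first part, on the event of Lemma 1, we have $E|\theta-1|_4^4\le C_0/B^4$ and $E\|\Gamma_F\|\le C_0\sqrt d$.*

PROOF. The weights of stage $j$ do not depend on block $j$, so we may condition on them. Since $M\rho\ge N\rho\ge d^{1/4}\ge2^j$, we have
$$M_jp_\ell\ge2^{-j}B^2N\rho/24\ge1.$$
An average of $M_j$ i.i.d. variables in $[0,1]$ with mean $p_\ell$ has fourth central moment at most $3p_\ell^2/M_j^2+p_\ell/M_j^3\le4p_\ell^2/M_j^2$. Truncation from below at $q_\ell/6\le p_\ell$ cannot increase the error. So $E(\theta_{j\ell}-1)^4\le4/(M_jp_\ell)^2$, and
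$$E|\theta-1|_4^4\le C_0\sum_j\frac{d\,8^{-j}4^j}{B^4N^2\rho^2}\le\frac{C_0\rho^2}{B^4}.$$

For the second assertion, note that $\mathrm{tr}(\hat\Sigma_j)\le36W_j$. So the eigenvalues of $P_j\hat\Sigma_jP_j$ are at most $36W_j/(d_j+1)$, and
$$\|P_j\hat\Sigma_jP_j\|\le36W_j/\sqrt{d_j+1}\le144\cdot2^{-j}\sqrt d.$$

Let $\Sigma_j$ be the second moment matrix of $g_j(\mathbf x)$ for a new $\mathbf x\sim F$. The vector $g_j$ is obtained from $g_j^0=(\sqrt{c_{j\ell}}\,\psi\circ\ell)_\ell$ by a diagonal matrix with entries at most $6$. Hence $\|\hat\Sigma_j-\Sigma_j\|$ is at most $36$ times the corresponding error for $g_j^0$. The function $g_j^0$ does not depend on block $j$, and $\|g_j^0\|^2\le W_j$. Therefore
$$E\|\hat\Sigma_j-\Sigma_j\|\le36W_j/\sqrt{M_j}\le72\cdot2^{-j}\sqrt d.$$

Finally, $\|\Gamma_F\|$ is the $L_2$ norm of $h(\mathbf x)'h(\tilde{\mathbf x})$ for independent $\mathbf x,\tilde{\mathbf x}\sim F$. The triangle inequality in $L_2$ gives $\|\Gamma_F\|\le\sum_j\|P_j\Sigma_jP_j\|$, and the result follows. ∎

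LEMMA 3. *If $|\theta-1|_4^4\le1/32$ and $|s|_4\le B\rho$, then*
$$|s-t|_2\le(16+B)\rho+\tau/4\qquad\text{and}\qquad E\|g(\mathbf x+\mu)-g(\mathbf x)\|^2\le37\sqrt d.$$

PROOF. Fix a pair $(j,\ell)$, drop the subscripts, and put $a=u'\mu$. Then $t=qa$ and
$$\theta s=\frac qp\int_0^aE\psi'(\ell(\mathbf x)+z)\,dz.$$
Since $|\psi''|\le\psi'$, the integrand lies between $pe^{-|z|}$ and $pe^{|z|}$. So $s$ has the sign of $a$, and
$$q(1-e^{-|a|})\le\theta|s|\le q(e^{|a|}-1).\tag{7}$$

Call the pair regular if $\theta\le2$ and $|a|\le1$. The pairs with $\theta>2$ have total weight at most $1/32$. If $\theta\le2$ and $|a|>1$, then (7) gives $|s|\ge q/4\ge B^2\rho/4$. Such pairs have total weight at most $(4/B)^4\le1/32$. So the irregular pairs have total weight at most $1/16$. By the Cauchy-Schwarz inequality, the norm $|\cdot|_2$ of $s-t$ restricted to them is at most $|s|_4/2+\tau/4\le B\rho/2+\tau/4$.

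For a regular pair, (7) gives $|a|\le4|s|/q$ and $|\theta s-t|\le qa^2$. Therefore
$$|s-t|\le|\theta-1|\,|s|+16s^2/(B^2\rho).$$
So the norm of $s-t$ restricted to the regular pairs is at most
$$|\theta-1|_4|s|_4+16|s|_4^2/(B^2\rho)\le B\rho/2+16\rho.$$
This proves the first assertion.

The difference $f(x+\mu)-f(x)$ has a constant sign, and its absolute value is at most $6\min\{1,|a|\}$. So its second moment is at most $6|a||s|\le24s^2/(B^2\rho)$ for a regular pair, and at most $36$ for any pair. Since $|s|_2^2\le\sqrt{2d}\,|s|_4^2$, the weighted sum of these moments is at most $24\sqrt{2d}\,\rho+36/16\le37\sqrt d$. ∎

LEMMA 4. *Let $w$ and $\tilde w$ be unit vectors in $R^d$, and let $U=w'\tilde w$.*

*(a) Let $m\in R$ and $a,\tilde a\in[0,1)$. Let $L$ and $\tilde L$ be the densities of $N(mw,I-aww')$ and $N(m\tilde w,I-\tilde a\tilde w\tilde w')$ with respect to $N(0,I)$. Then, under $N(0,I)$,*
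$$E(L\tilde L)=(1-a\tilde aU^2)^{-1/2}\exp\Big\{\frac{m^2(2U-(a+\tilde a)U^2)}{2(1-a\tilde aU^2)}\Big\}.$$
*If $a=\tilde a$ or $a\tilde a=0$, the exponent is at most $m^2U$.*

*(b) If $w$ and $\tilde w$ are independent and uniform, then $E(e^{tU})\le e^{t^2/(2d)}$ for all $t$. If also $d\ge2$ and $0\le t\le(d-1)/4$, then $E(1-U^2)^{-t}\le2^{4t/(d-1)}$.*

PROOF. (a) The function $L$ is the ratio of the $N(m,1-a)$ and $N(0,1)$ densities at $w'x$. Under the distribution with density $\tilde L$, the variable $w'\mathbf x$ is $N(mU,1-\tilde aU^2)$. So the formula is a univariate normal integral. If $a=\tilde a$, the exponent equals $m^2U/(1+aU)$. If $a\tilde a=0$, it equals $m^2U-m^2(a+\tilde a)U^2/2$. Both are at most $m^2U$.

(b) The odd moments of $U$ vanish, and
$$E(U^{2k})=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\frac{(2k-1)!!}{d^k}.$$
This gives the first bound.

Next, put $z=(d-1)/4$. Then $1-U^2$ has the beta distribution with parameters $2z$ and $1/2$. So $E(1-U^2)^{-z}=\mathrm B(z,1/2)/\mathrm B(2z,1/2)$, where $\mathrm B$ is the beta function. This ratio is at most $2$, because $z\,\mathrm B(z,1/2)=\Gamma(z+1)\Gamma(1/2)/\Gamma(z+1/2)$ is increasing in $z$. Jensen's inequality gives the bound for $t\le z$. ∎
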